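# A short proof of exact gradient updates in time independent of output size for spherical losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that predicts a word from a large vocabulary has a $D\times d$ output weight matrix $W$ with $D\gg d$. An ordinary gradient step costs $O(Dd)$ per example, even when the target is sparse. Vincent, de Brébisson and Bouthillier showed that, for losses in the *spherical family*, the loss, the backpropagated gradient and the weight update can all be obtained exactly in $O(d^2)$. They store $W$ in factored form, and the longest part of their proof follows $W^TW$ and the column sums of $W$ through a dense update. We give a proof that does not need this part. We append a column of ones to $W$ and keep the Gram matrix of the *stored tall factor* instead of that of $W$. This factor changes in only a few rows, so a one-line identity updates its Gram matrix. One short argument covers every spherical loss and every minibatch size, and recovers the speedup of $\frac{D}{4d}$.

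## 1 Introduction

In language modelling and in recommendation, each training target singles out a few items among a very large number $D$. The network's output is nevertheless dense, and so is the gradient on its output weights. The last layer can therefore dominate the cost of training. Two kinds of remedy have been studied:

- *Changing the computation.* Sampling methods evaluate a small subset of the outputs [1, 2], and hierarchical softmax replaces the flat output layer by a tree [3].
- *Performing the same computation implicitly.* Vincent, de Brébisson and Bouthillier obtained the exact gradient step at a cost independent of $D$, first for squared error [4] and then for the whole spherical family [5]. Later papers designed losses within this family [6, 7] and rely on that algorithm. We know of no other proof of the result.

The algorithm of [4, 5] writes the weights in terms of a tall matrix $V$ and a small matrix $U$, so that a dense step on $W$ becomes a sparse step on $V$. The statistics it maintains, however, are those of $W$, and updating them requires all inner products between the dense output gradients. Our observation is that the statistics of $V$ serve equally well, and that they are much easier to maintain because $V$ changes sparsely.

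We keep the factorization of [4, 5] and prove everything we need about it. It has antecedents in the scalar-times-vector representation of Pegasos [8] and in Brand's incremental SVD [9]. Keeping the Gram matrix of a sparsely updated factor is also a known device: Luo et al. [10] use it to orthonormalize the iterates of Oja's algorithm. The column of ones is the usual passage to homogeneous coordinates. Our contribution is to show that these two devices remove the hard bookkeeping from the proof of [5].

Section 2 states the result and Section 3 proves it. Section 4 compares the two proofs. Section 5 discusses singular steps and numerical stability.

## 2 The problem

### 2.1 Setting and notation

We write $A_j$ for column $j$ of a matrix $A$, $A_{\mathcal K\bullet}$ for its rows indexed by a list $\mathcal K$, and $\mathbf 1$ for the all-ones vector of $\mathbb R^D$. A prime marks the value of a quantity after the update. Costs count exact arithmetic operations, with random access to memory.

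The lower layers of the network supply a minibatch $H=[h_1\ \cdots\ h_m]\in\mathbb R^{d\times m}$, and the outputs are $o_j=Wh_j\in\mathbb R^D$. The target of example $j$ is given by a list $\mathcal K_j$ of at most $K$ indices and the vector $t_j$ of its values there. A loss is **spherical** [5] if it has the form

$$
L=\sum_{j=1}^m \ell(q_j,s_j,\mathcal K_j,a_j,t_j),\qquad q_j=\|o_j\|^2,\quad s_j=\mathbf 1^To_j,\quad a_j=(o_j)_{\mathcal K_j},
$$

with $\ell$ differentiable in $(q,s,a)$ wherever it is evaluated. Squared error is the case $\ell=q-2a^Tt+\|t\|^2$. The spherical softmax and Taylor softmax losses [6] and the Z-loss [7] are other examples.

### 2.2 The naive gradient step

Evaluate the derivatives of $\ell$ at each example, and collect them as follows:

- $\Lambda$ is the $m\times m$ diagonal matrix of the values $\partial\ell/\partial q$;
- $\mu\in\mathbb R^m$ is the vector of the values $\partial\ell/\partial s$;
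- $S$ is the sparse $D\times m$ matrix whose column $j$ holds $\partial\ell/\partial a$ at positions $\mathcal K_j$ and is zero elsewhere.

Let $G$ have columns $\partial L/\partial o_j$, and let $\eta$ be the learning rate. The chain rule gives $G$, the gradient to backpropagate, and the new weights:

$$
G=2WH\Lambda+\mathbf 1\mu^T+S,\qquad \nabla_H=W^TG,\qquad W'=W-\eta GH^T. \tag{1}
$$

Computing $WH$, $\nabla_H$ and $W'$ directly takes about $3Dd$ multiply-adds per example.

### 2.3 The result

Call a step **regular** if $I_d-2\eta H\Lambda H^T$ is invertible. This is exactly the condition under which the update of [5] is defined, since that update multiplies $U$ by this matrix and then inverts the product. For squared error with $m=1$ it reads $2\eta\|h\|^2\ne1$.

**Theorem** (Vincent, de Brébisson and Bouthillier [5]). *The matrix $W$ can be stored in $O(Dd+d^2)$ numbers, after an initialization costing $O(Dd^2)$, so that the following holds for every spherical loss and all $m$ and $K$. At each regular step, we can compute $L$ and $\nabla_H$ exactly and turn the representation of $W$ into one of $W'$, using*

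$$O(md^2+mKd)$$

*operations and $m$ evaluations of $\ell$ and its derivatives. The outputs $o_j$ are never formed. In particular, for $K\le d$ the cost is $O(d^2)$ per example, whatever the value of $D$.*

## 3 An efficient exact update for any spherical loss

### 3.1 Representing $W$

Let $n=d+1$, let $e$ be the last standard basis vector of $\mathbb R^n$, and put

$$
X=[\,W\ \ \mathbf 1\,],\qquad \bar H=\begin{bmatrix}H\\0\end{bmatrix},\qquad B=2\bar H\Lambda+e\mu^T,\qquad C=-\eta\bar H^T .
$$

Then $X\bar H=WH$, $Xe=\mathbf 1$ and $Ce=0$. With $X'=[\,W'\ \ \mathbf 1\,]$, the step (1) becomes

$$
G=XB+S,\qquad X'=X+GC. \tag{2}
$$

We store a $D\times n$ matrix $V$ and three $n\times n$ matrices $U,R,N$ satisfying

$$
VU=X,\qquad UR=I,\qquad Ue=e,\qquad N=V^TV. \tag{3}
$$

To initialize, take $V=X$ and $U=R=I$, and compute $N$.

The matrix $S$ has at most $mK$ non-zero entries, and each selects one row of $V$. Computing $V^TS$ therefore takes at most $mKn$ multiply-adds. So does adding $SZ$ to $V$ in place, for any $m\times n$ matrix $Z$.

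### 3.2 Computing the loss and the gradient with respect to $H$

Let $P=U\bar H$. By (3) we have $o_j=VP_j$ and $\mathbf 1=Ve$, so

$$
q_j=P_j^TNP_j,\qquad s_j=e^TNP_j,\qquad a_j=V_{\mathcal K_j\bullet}\,P_j. \tag{4}
$$

Evaluating $\ell$ and its derivatives now gives $L,\Lambda,\mu,S$, and hence $B$. The gradient $\nabla_H=W^TG$ consists of the first $d$ rows of

$$
X^TG=U^TV^T(VUB+S)=U^T(NUB+V^TS). \tag{5}
$$

### 3.3 Updating the factors

Let $Z$ be the $m\times n$ solution of

$$
(I_m+CB)\,Z=CR, \tag{6}
$$

and set

$$
U'=U+UBC,\qquad R'=R-BZ,\qquad V'=V+SZ. \tag{7}
$$

The formula for $R'$ is a form of the Woodbury identity, which we verify along with the rest.

**Proof that (7) performs the gradient step.** Equation (6) says that $CR'=Z$. Hence

$$U'R'=UR'+UBZ=UR=I .$$

These matrices are square, so $R'U'=I$ and $ZU'=CR'U'=C$. Therefore

$$V'U'=VU+VUBC+SC=X+(XB+S)C=X'.$$

Finally, $U'e=e$ because $Ce=0$. ∎

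**Solving (6).** We have $CB=-2\eta H^TH\Lambda$. Sylvester's identity $\det(I+A_1A_2)=\det(I+A_2A_1)$ then gives, at a regular step,

$$\det(I_n+BC)=\det(I_m+CB)=\det(I_d-2\eta H\Lambda H^T)\neq0.$$

If $m\le n$, we solve (6) by Gaussian elimination. If $m>n$, we take $Z=C(I_n+BC)^{-1}R$, which is the solution because $(I_m+CB)C=C(I_n+BC)$. The cost is $O(mn^2)$ in both cases.

### 3.4 Bookkeeping: keeping $N$ current

Applying $V'=V+SZ$ twice gives

$$
N'=V'^TV'=V'^TV+V'^TSZ=N+Z^T(V^TS)^T+(V'^TS)Z. \tag{8}
$$

We thus need only the sparse product $V^TS$, computed once before and once after $V$ is changed. All four relations in (3) now hold for the new state.

### 3.5 Putting it all together

**Algorithm 1: one minibatch step for a spherical loss.** The inputs are $H$, the sparse targets and $\eta$. The algorithm updates $V,U,R,N$ and returns $L$ and $\nabla_H$. The counts omit terms of order $mn$ and the evaluations of $\ell$.

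| Step | Operation | Multiply-adds |
|---|---|---|
| 1 | Compute $P=U\bar H$ and $NP$ | $2mn^2$ |
| 2 | Compute $q_j,s_j,a_j$ by (4), then $L,\Lambda,\mu,S,B,C$ | $mKn$ |
| 3 | Form $E=UB=2P\Lambda+e\mu^T$ and $NE=2(NP)\Lambda+(Ne)\mu^T$ | lower order |
| 4 | $F=V^TS$ | $mKn$ |
| 5 | $\nabla_H=$ first $d$ rows of $U^T(NE+F)$ | $mn^2$ |
| 6 | Solve (6) for $Z$ | $mn^2+2m^2n+\frac13m^3$ if $m\le n$; otherwise $O(mn^2)$ |
| 7 | $U\leftarrow U+EC$ and $R\leftarrow R-BZ$ | $2mn^2$ |
| 8 | $V\leftarrow V+SZ$ | $mKn$ |
| 9 | $N\leftarrow N+Z^TF^T+(V^TS)Z$, with the new $V$ | $2mn^2+mKn$ |

Sections 3.2–3.4 show that the algorithm returns the exact $L$ and $\nabla_H$ and restores (3) with $X'$ in place of $X$. It can therefore be repeated at the next step. Every line costs $O(mn^2+mKn)$, and the only rows of $V$ accessed are those named by the targets. This proves the theorem. ∎

The table also gives the constants. For $m\le n$ the total is

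$$8mn^2+4mKn+2m^2n+\tfrac13m^3+O(mn).$$

In the online case $m=1$ with $K\le d$, this is at most $12d^2+O(d)$, against $3Dd$ for the naive step. We recover the speedup $\frac{D}{4d}$ that [5] obtains for squared error, here for every spherical loss. For $m,K\le d$ the total is at most $\frac{43}{3}md^2+O(md)$, within the estimate of about $17md^2$ given there for the general case.

## 4 Comparison with the original derivation

The relations $Ve=\mathbf 1$ and $Ue=e$ mean that

$$
V=[\,V_0\ \ \mathbf 1\,],\qquad U=\begin{bmatrix}U_0&0\\ \omega^T&1\end{bmatrix},\qquad\text{so that}\qquad W=V_0U_0+\mathbf 1\omega^T.
$$

This is the representation of [5], and (7) is its update in block form. The proofs differ in what they maintain alongside the factors.

In [5, Section 4.6] the maintained quantities are $Q=W^TW$ and $\bar w=W^T\mathbf 1$. The update of $Q$ is

$$Q'=Q-\eta\nabla_HH^T-\eta H\nabla_H^T+\eta^2H(G^TG)H^T.$$

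Since $G$ is dense and cannot be formed, $G^TG$ must be expanded by substituting the three terms of (1) on each side. The result is then rearranged into seven terms that can be computed cheaply. The vectors $\bar w$ and $\omega$ each need a recurrence of their own, and $\omega$ adds correction terms to the forward and backward passes.

None of these calculations occurs in our proof. The dense part of the gradient step changes only $U$, so it has no effect on $N$. The sparse part is handled by (8), which holds for arbitrary $S$ and $Z$. The column sums needed for $s_j$ are the last row of $N$, and $\omega$ is part of the last row of $U$, so neither needs a separate argument. As $G^TG$ is never formed, the cost is also linear in $m$ for minibatches of any size.

## 5 Singular steps and numerical stability

**Singular steps.** For a given state and minibatch, $\det(I_d-2\eta H\Lambda H^T)$ is a polynomial in $\eta$ of degree at most $\min(m,d)$, equal to $1$ at $\eta=0$. At most $\min(m,d)$ learning rates therefore fail to be regular. If one of them is used, (4) and (5) remain valid. We can then keep the weights exact by forming $VU$, applying (1) and initializing again, at a cost of $O(Dd^2+mDd)$ for that step.

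**Reconditioning.** For any invertible $T$ with $Te=e$, the substitution

$$(V,U,R,N)\leftarrow(VT^{-1},\ TU,\ RT^{-1},\ T^{-T}NT^{-1})$$

preserves (3). Both stabilization procedures of [5, Section 5] have this form. Taking $T=R$ resets $U$ to the identity. Taking $T=I+\alpha uu^T$, where $\alpha>-1$ and $u$ is a left singular vector of $U_0$ padded with a zero, rescales one singular value of $U_0$ in $O(Dd+d^2)$ operations.

The theorem concerns exact arithmetic. Since $N=R^T(X^TX)R$, our bookkeeping matrix depends on the conditioning of $U$, whereas $Q$ does not. In floating point it may need more frequent reconditioning. We have run no experiments and make no claim on this point.

## 6 Conclusion and future work

Exact training of a spherical output layer reduces to two facts. A step of the form $X'=X+(XB+S)C$ changes the tall factor of $X=VU$ in only a few rows, and the Gram matrix of that factor can be updated from those rows alone. It remains to compare the two forms of bookkeeping in finite precision, and to determine whether the same cost can be achieved when singular steps are frequent.

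## References

[1] T. Mikolov, I. Sutskever, K. Chen, G. Corrado and J. Dean. Distributed representations of words and phrases and their compositionality. *NIPS*, 2013.

[2] S. Jean, K. Cho, R. Memisevic and Y. Bengio. On using very large target vocabulary for neural machine translation. *ACL-IJCNLP*, 2015.

[3] F. Morin and Y. Bengio. Hierarchical probabilistic neural network language model. *AISTATS*, 2005.

[4] P. Vincent, A. de Brébisson and X. Bouthillier. Efficient exact gradient update for training deep networks with very large sparse targets. *NIPS*, 2015. arXiv:1412.7091.

[5] P. Vincent, A. de Brébisson and X. Bouthillier. Exact gradient updates in time independent of output size for the spherical loss family. arXiv:1606.08061, 2016.

[6] A. de Brébisson and P. Vincent. An exploration of softmax alternatives belonging to the spherical loss family. *ICLR*, 2016. arXiv:1511.05042.

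[7] A. de Brébisson and P. Vincent. The Z-loss: a shift and scale invariant classification loss belonging to the spherical family. arXiv:1604.08859, 2016.

[8] S. Shalev-Shwartz, Y. Singer, N. Srebro and A. Cotter. Pegasos: primal estimated sub-gradient solver for SVM. *Mathematical Programming* 127:3–30, 2011.

[9] M. Brand. Fast low-rank modifications of the thin singular value decomposition. *Linear Algebra and its Applications* 415:20–30, 2006.

[10] H. Luo, A. Agarwal, N. Cesa-Bianchi and J. Langford. Efficient second order online learning by sketching. *NIPS*, 2016. arXiv:1602.02202.
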